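# REMOVING SUPPORT FUNCTIONS FROM SYMMETRIC DUAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For the nondifferentiable multiobjective symmetric dual pair of Yang, Wang, and Li with kernels of class $\mathcal C^r$, $2\le r<\infty$, we construct a pair with $\mathcal C^r$ kernels and no support functions. Its common primal-dual solutions project onto the original ones, and it inherits the weak duality hypotheses at feasible points. Each compact convex set in $R^n$ costs $(r-1)(n-1)+3$ auxiliary variables. For a single set this is optimal up to the additive constant 3: some set requires at least $(r-1)(n-1)$ variables in every such reformulation that remains valid under linear perturbations.

**Keywords and phrases.** Symmetric duality, support function, auxiliary variables, maxima of smooth families, critical values.

2020 Mathematics Subject Classification. Primary 90C46, 90C29; Secondary 26B25, 58K05.

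**1. Introduction.** Symmetric duality goes back to Dorn [5] and to Dantzig, Eisenberg, and Cottle [3]. Weir and Mond [13] treated differentiable multiobjective programs, and square root terms were admitted in [2, 10]. Support functions of arbitrary compact convex sets were used by Mond and Schechter [11] for one objective and by Yang, Wang, and Li [15] for several. Second and higher order versions followed; see, e.g., [4, 6]. In [15] the differentiable programs are recovered by taking every set to be $\{0\}$. In this paper we go in the opposite direction, and reduce the general pair to this special case by adding variables.

For $\mathcal C^r$ kernels, $2\le r<\infty$, the reduction uses $(r-1)(n-1)+3$ variables for each set in $R^n$ (Theorem 3.5). For a suitable single set, $(r-1)(n-1)$ variables are necessary if common solutions are to be retained under all linear perturbations of the kernels (Theorem 4.5). This lower bound assumes no convexity or invexity of the new kernels. It also shows that the programs of [15] need not have any $\mathcal C^\infty$ reformulation of this kind, whereas those with $\mathcal C^\infty$ kernels and square root terms always do.

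Saddle function representations based on given cones are developed in [7], and obstructions to conic reformulations are found in [12]. Closer to our question is the work of Yomdin [16] on maxima of smooth families. Suppose that every Lipschitz convex function of $d$ variables is the maximum of a jointly $\mathcal C^r$ family with $N$ parameters. Comparison of the classical entropy estimates [1, 9] gives $N\ge (r-2)d/2$. For $r\ge3$ we show that the least such $N$ is $(r-1)d$ or $(r-1)d+1$ (Corollary 5.1). To our knowledge even the leading term is new. The nested cubes in our construction come from the examples of Whitney [14] and Kaufman [8]. The use of Taylor polynomials and semialgebraic sets to cover critical values is Yomdin's method [17].

**2. Notation and preliminaries.** Vector inequalities are componentwise, and $e=(1,\dots,1)^T$. A weight is a vector $\lambda\in R^k$ with $\lambda>0$ and $\lambda^Te=1$. We write $f_\lambda=\sum_i\lambda_if_i$, and similarly $z_\lambda$, $w_\lambda$, $K_\lambda$. For a nonempty compact set $C$, put
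$$s(x\mid C)=\max\{x^Tw: w\in C\}.\tag{2.1}$$

Suppose that $C$ is convex and that $\varphi\le s(\cdot\mid C)$ is a differentiable convex function on $R^n$. The tangent plane of $\varphi$ at $u$ lies below $s(\cdot\mid C)$. Testing this at infinity and at the origin gives
$$\nabla\varphi(u)\in C,\qquad \varphi(u)\le u^T\nabla\varphi(u).\tag{2.2}$$

**DEFINITION 2.1.** A differentiable function $\varphi$ is *$\eta$-pseudoconvex at $u$* if, for all $x$, the inequality $\eta(x,u)^T\nabla\varphi(u)\ge0$ implies $\varphi(x)\ge\varphi(u)$. It is *$\eta$-pseudoconcave at $u$* if $-\varphi$ has this property.

We use the standard properties of Hausdorff dimension $\dim_H$. It is at most the upper box dimension, is stable under countable unions, and is not increased by locally Lipschitz maps. We also need the following known result [17, Chapter 4].

**LEMMA 2.2.** *Let $Z\subset[-1,1]^l$ be defined by at most $M$ polynomial inequalities of degree at most $M$. There is a constant $c$, depending only on $l$ and $M$, such that $Z$ has at most $c$ connected components, and any two points of a component are joined in $Z$ by a piecewise smooth path of length at most $c$.*

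**3. Differentiable liftings.** Let $f_1,\dots,f_k$ be functions on $R^n\times R^m$, called the kernels. Let $C_i\subset R^n$ and $D_i\subset R^m$ be nonempty compact convex sets. The programs of [15] are the following.

Primal (VP),
$$\text{minimize }\big(f_i(x,y)+s(x\mid C_i)-y^Tz_i\big)_{i=1}^k\tag{3.1}$$
subject to

- (1) $\nabla_yf_\lambda(x,y)-z_\lambda\le0$,
- (2) $y^T(\nabla_yf_\lambda(x,y)-z_\lambda)\ge0$,
- (3) $z_i\in D_i$ for all $i$, $x\ge0$, and $\lambda$ is a weight.

Dual (VD),
$$\text{maximize }\big(f_i(u,v)-s(v\mid D_i)+u^Tw_i\big)_{i=1}^k\tag{3.2}$$
subject to

- (4) $\nabla_xf_\lambda(u,v)+w_\lambda\ge0$,
- (5) $u^T(\nabla_xf_\lambda(u,v)+w_\lambda)\le0$,
- (6) $w_i\in C_i$ for all $i$, $v\ge0$, and $\lambda$ is a weight.

Given kernels $K_i(X,Y)$, where $X=(x,p)\in R^{n+a}$ and $Y=(y,q)\in R^{m+b}$, we denote by (WP), (WD) the same pair with all sets equal to $\{0\}$. Thus (WP) minimizes $(K_i(X,Y))_i$ subject to
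$$\nabla_YK_\lambda\le0,\qquad Y^T\nabla_YK_\lambda\ge0,\qquad X\ge0,\tag{3.3}$$
and (WD) maximizes $(K_i(U,V))_i$ subject to
$$\nabla_XK_\lambda\ge0,\qquad U^T\nabla_XK_\lambda\le0,\qquad V\ge0.\tag{3.4}$$

**DEFINITION 3.1.** A feasible point of (VP) is *tight* if $y^Tz_i=s(y\mid D_i)$ for all $i$. A feasible point of (VD) is *tight* if $u^Tw_i=s(u\mid C_i)$ for all $i$. We call $(x,y,\lambda)$ a *common solution* if it extends to a tight feasible point of each program, with $(u,v)=(x,y)$.

Equivalently, both programs are feasible at $(x,y,\lambda)$ with equal objective vectors. These are the points produced in the proof of the strong duality theorem [15, Theorem 3.3]. A common solution of (WP), (WD) is simply a point feasible for both.

**DEFINITION 3.2.** The pair (WP), (WD) is a *$\mathcal C^r$ lifting* of (VP), (VD), with $a+b$ auxiliary variables, if the $K_i$ are $\mathcal C^r$ and the following holds. Whenever one linear function of $(x,y)$ is added to all the kernels of both pairs, every common solution $(x,y,\lambda)$ of (VP), (VD) extends to a common solution $(x,p,y,q,\lambda)$ of (WP), (WD).

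As with extended formulations of polytopes, the linear perturbations prevent a reformulation from merely recording the answer to one instance. Our lower bound uses only this definition, while our construction has stronger properties.

**LEMMA 3.3.** *Let $C\subset R^n$ be nonempty, compact, and convex. Let $r\ge2$ be an integer, and put $N_0=(r-1)(n-1)+1$. There is a $\mathcal C^r$ function $\kappa_0(x,q)$ on $R^n\times R^{N_0}$, convex in $x$, such that $\kappa_0(x,q)\le s(x\mid C)$ everywhere. Moreover, for each boundary point $w$ of $C$ there is $q\in[0,1]^{N_0}$ with $\kappa_0(x,q)\ge x^Tw$ for all $x$.*

**PROOF.** By scaling, assume that $C$ has diameter at most 1. Its boundary $E$ in $R^n$ either lies in a hyperplane or is bi-Lipschitz equivalent to the unit sphere, by radial projection. Hence there is $c_0$ such that, for all $\delta>0$ and $A\ge1$, each compact subset of $E$ of diameter at most $\delta$ is a union of at most $c_0A^{n-1}$ compact sets of diameter at most $\delta/A$.

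Choose an integer $B\ge c_02^{r(n-1)}$ and put $A=2(2B)^{r-1}$. Then $c_0A^{n-1}\le B^{N_0}$. Set
$$\ell_j=(2B)^{-j},\qquad \varepsilon_j=2^{-j}\ell_j^{\,r},\qquad\text{so that }\varepsilon_j/\ell_j=A^{-j}.\tag{3.5}$$
We obtain a tree with root $E$ whose nodes $T$ of level $j$ are nonempty compact subsets of $E$ of diameter at most $A^{-j}$. Each node is the union of its $B^{N_0}$ children, with repetitions allowed.

Assign to each node $T$ of level $j$ a closed cube $Q_T\subset R^{N_0}$ of side $\ell_j$, starting with $[0,1]^{N_0}$. To do so, divide $Q_T$ into $B^{N_0}$ equal cells, one for each child $T'$, and let $Q_{T'}$ be concentric with its cell and of half the side. Choose smooth functions $0\le\phi_{T'}\le1$, equal to 1 on $Q_{T'}$ and supported in the interior of the cell, whose derivatives of order $l$ are $O(\ell_j^{-l})$. Here and below, implied constants are independent of the node and its level.

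Fix $w_T\in T$. The function $s(x\mid T)-x^Tw_T$ has Lipschitz constant at most $\varepsilon_j/\ell_j$. Convolve $s(\cdot\mid T)$ with a fixed even mollifier, scaled to radius $\ell_j$, and subtract $2\varepsilon_j$. This gives a smooth convex function $h_T$ with
$$s(x\mid T)-2\varepsilon_j\le h_T(x)\le s(x\mid T)-\varepsilon_j,\qquad \partial^l(h_T-x^Tw_T)=O(\varepsilon_j\ell_j^{-l}),\tag{3.6}$$
where $\partial^l$ denotes any partial derivative of order $l\ge1$.

Let $\chi$ be a smooth convex function with $\chi(t)=0$ for $t\le-1$ and $\chi(t)=t$ for $t\ge1$. The function $\alpha+\varepsilon\chi((\beta-\alpha)/\varepsilon)$ is convex and nondecreasing in $(\alpha,\beta)$. It lies between $\max(\alpha,\beta)$ and $\max(\alpha+\varepsilon,\beta)$.

Fix $J$. Put $G_T^J=h_T$ at level $J$, and at the levels $j<J$ define successively
$$G_T^J(x,q)=h_T(x)+\varepsilon_j\sum_{T'}\phi_{T'}(q)\chi(t_{T'}),\qquad t_{T'}=\frac{G_{T'}^J(x,q)-h_T(x)}{\varepsilon_j}.\tag{3.7}$$
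The sum is over the children of $T$, and at most one $\phi_{T'}(q)$ is nonzero. By downward induction, $G_T^J$ is convex in $x$, and
$$h_T\le G_T^J\le s(\cdot\mid T),\qquad G_T^J\ge G_{T'}^J\ \text{ for } q\in Q_{T'}.\tag{3.8}$$
In particular $t_{T'}\le2$, so $\chi$ and each of its derivatives are bounded at the arguments that occur.

We claim that, uniformly in $J$ and for derivatives in all the variables $(x,q)$,
$$\partial^l(G_T^J-x^Tw_T)=O(\varepsilon_j\ell_j^{-l}),\qquad 1\le l\le r.\tag{3.9}$$
Suppose that this is known for the orders $1\le l'<l$. By (3.5), (3.6), and $|w_{T'}-w_T|\le\varepsilon_j/\ell_j$, we have $\partial^{l'}t_{T'}=O(\ell_j^{-l'})$ for those orders. The product and chain rules give
$$\partial^lG_T^J=\partial^lh_T+\sum_{T'}\phi_{T'}\chi'(t_{T'})\,\partial^l(G_{T'}^J-h_T)+\mathcal R.\tag{3.10}$$
Here $\mathcal R$ involves derivatives of $t_{T'}$ only of order less than $l$, and $\mathcal R=O(\varepsilon_j\ell_j^{-l})$.

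The coefficients $\phi_{T'}\chi'(t_{T'})$ are nonnegative and have sum at most 1. Let $m_j$ be the supremum of the absolute value of the left side of (3.9) over level $j$. Then
$$m_j\le m_{j+1}+O(\varepsilon_j\ell_j^{-l}),\qquad m_J=O(\varepsilon_J\ell_J^{-l}).$$
For $l\le r$, the quantity $\varepsilon_j\ell_j^{-l}$ is at least halved at each level. Summation proves (3.9).

Next we prove equicontinuity of the derivatives of order $r$. Take the supremum of their oscillations over all $J\ge j$, all nodes of level $j$, and all pairs of points at distance at most $\tau$. Let $\omega_j$ be its limit as $\tau\to0$. Consider (3.10) with $l=r$ and $j$ fixed. By (3.6) and (3.9), the coefficients, $\partial^rh_T$, and $\mathcal R$ are bounded and Lipschitz, uniformly in $J$, and the $\partial^rG_{T'}^J$ are uniformly bounded. Hence $\omega_j\le\omega_{j+1}$. But (3.9) gives $\omega_j=O(2^{-j})$, so $\omega_0=0$.

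By the Arzelà–Ascoli theorem, a subsequence of the root functions $G_E^J$ converges in $\mathcal C^r$ on compact sets. Its limit $\kappa_0$ is convex in $x$ and at most $s(\cdot\mid C)$. Given $w\in E$, choose a branch $T_0,T_1,\dots$ of nodes containing $w$, and let $q\in\bigcap_jQ_{T_j}$. By (3.8) and (3.6),
$$G_E^J(x,q)\ge h_{T_J}(x)\ge x^Tw-2\varepsilon_J.$$
Passing to the limit completes the proof. □

**LEMMA 3.4.** *Let $C$ and $r$ be as above, and put $N=(r-1)(n-1)+3$. There is a $\mathcal C^r$ function $\kappa_C$ on $R^n\times R^N$ such that*

(a) *$\kappa_C(x,q)\le s(x\mid C)$ for all $x$ and $q$;*

(b) *$\kappa_C(\cdot,q)$ is convex for $q\ge0$;*

(c) *for each $w\in C$ there is $q\in[0,1]^N$ with $\kappa_C(x,q)\ge x^Tw$ for all $x$;*

(d) *the derivative of $\kappa_C$ in the last coordinate of $q$ is positive wherever $\kappa_C(x,q)<s(x\mid C)$.*

**PROOF.** Write $q=(q',\tau,\theta)$, fix $w_0\in C$, and put
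$$\kappa_1=\sin^2(\pi\tau/2)\,\kappa_0(x,q')+\cos^2(\pi\tau/2)\,x^Tw_0.$$
Every point of $C$ lies on a segment from $w_0$ to the boundary. Thus $\kappa_1$ satisfies (a) and (c), and it is convex in $x$.

Let $\chi_1(t)=t\exp(-1/t)$ for $t>0$, and $\chi_1(t)=0$ otherwise. This function is smooth and convex, with $0\le\chi_1'\le1$. For a sequence $(c_\nu)$ dense in $C$, define
$$\psi=\sum_{\nu\ge1}2^{-\nu}\chi_1(x^Tc_\nu-\kappa_1),\qquad \kappa_C=\kappa_1+(1-\exp(-\theta))\psi.\tag{3.11}$$
The series converges in $\mathcal C^r$ on compact sets. We have $0\le\psi\le s(x\mid C)-\kappa_1$, which gives (a).

Each function $\kappa_1+\chi_1(x^Tc_\nu-\kappa_1)$ is convex in $x$, because $\alpha+\chi_1(\beta-\alpha)$ is convex and nondecreasing. Hence $\kappa_1+\psi$ is convex in $x$. For $\theta\ge0$, the function $\kappa_C$ is a convex combination of $\kappa_1$ and $\kappa_1+\psi$, which gives (b). Taking $\theta=0$ gives (c).

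Finally, if $\psi=0$ at a point, then $\kappa_C=\kappa_1=s(x\mid C)$ there, by density. At every other point $\partial\kappa_C/\partial\theta=\exp(-\theta)\psi>0$. This proves (d). □

Introduce one block of variables for each distinct set among the $C_i$, and let $q_i$ denote the block of $C_i$. Introduce blocks $p_i$ for the $D_i$ in the same way. For the set $\{0\}$, use $\kappa=0$ and no variables. Define
$$K_i(X,Y)=f_i(x,y)+\kappa_{C_i}(x,q_i)-\kappa_{D_i}(y,p_i).\tag{3.12}$$

**THEOREM 3.5** (upper bound). *Let the $f_i$ be $\mathcal C^r$, where $r\ge2$ is an integer. The kernels (3.12) give a $\mathcal C^r$ lifting with at most $(r-1)(n-1)+3$ variables for each distinct $C_i$ and $(r-1)(m-1)+3$ for each distinct $D_i$. It has the following properties.*

(i) *Every feasible point of (WP) gives, through $z_i=\nabla_y\kappa_{D_i}(y,p_i)$, a feasible point of (VP) whose objective vector is no larger. Every tight feasible point of (VP) arises in this way with equal objective vectors. The corresponding statements hold for (WD) and (VD), with $w_i=\nabla_x\kappa_{C_i}(u,q_i)$ and the inequality reversed.*

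(ii) *The common solutions of (WP), (WD) project onto those of (VP), (VD), with equal objective vectors.*

(iii) *Let $(X,Y,\lambda)$ and $(U,V,\lambda)$ be feasible for (WP) and (WD). Suppose that the points associated with them in (i) satisfy the weak duality hypotheses of [15, Theorem 3.1]:*

- *$f_\lambda(\cdot,v)+(\cdot)^Tw_\lambda$ is $\eta_1$-pseudoconvex at $u$, and $\eta_1(x,u)+u\ge0$;*
- *$f_\lambda(x,\cdot)-(\cdot)^Tz_\lambda$ is $\eta_2$-pseudoconcave at $y$, and $\eta_2(v,y)+y\ge0$.*

*Then $(X,Y,\lambda)$ and $(U,V,\lambda)$ satisfy these hypotheses for (WP), (WD), with suitable $\hat\eta_1$, $\hat\eta_2$.*

**PROOF.** (i) The gradient of $K_\lambda$ in the block $q_i$ is a positive multiple of $\nabla_q\kappa_{C_i}$. Thus (3.3) and (d) force $\kappa_{C_i}(x,q_i)=s(x\mid C_i)$. By (a), $\nabla_q\kappa_{C_i}(x,q_i)=0$. The first two conditions in (3.3) therefore reduce to (1) and (2).

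Since $p\ge0$, property (b) and (2.2) give $z_i\in D_i$ and $\kappa_{D_i}(y,p_i)\le y^Tz_i$. This proves feasibility and the inequality between the objectives.

Conversely, take a tight feasible point of (VP), and choose $p_i$ by (c) so that
$$(\cdot)^Tz_i\le\kappa_{D_i}(\cdot,p_i)\le s(\cdot\mid D_i).$$
The three functions agree at $y$, so $\kappa_{D_i}(y,p_i)=y^Tz_i$ and $\nabla_y\kappa_{D_i}(y,p_i)=z_i$. If several indices share a block, first replace their $z_i$ by their $\lambda$-weighted average. This preserves tightness, $z_\lambda$, and the objective vector, and in this case the second sentence of (i) is to be read up to this averaging. By (a) and (c), we can also choose $q_i$ with $\kappa_{C_i}(x,q_i)=s(x\mid C_i)$. The resulting point satisfies (3.3) and has the required objective vector. The dual statements are symmetric.

(ii) At a common solution of (WP), (WD), the preceding argument gives
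$$s(x\mid C_i)=\kappa_{C_i}(x,q_i)\le x^Tw_i,\qquad s(y\mid D_i)=\kappa_{D_i}(y,p_i)\le y^Tz_i.$$
Both associated points are therefore tight, and the objective vectors agree. Conversely, given a common solution of (VP), (VD), choose $p_i\ge0$ from $z_i$ and $q_i\ge0$ from $w_i$ as in (i). The gradients in $p$ and $q$ vanish, so (3.3) and (3.4) both hold.

Since $K_i-f_i$ does not depend on the $f_i$, the same argument applies after any linear perturbation. Hence we have a lifting.

(iii) Write $U=(u,\bar p)$. Dual feasibility gives $\kappa_{D_i}(v,\bar p_i)=s(v\mid D_i)$ and
$$\nabla_XK_i(U,V)=(\nabla_xf_i(u,v)+w_i,\ 0).$$
By (a) and (b), for every $X'=(x',p')$,
$$K_i(X',V)-K_i(U,V)\ge f_i(x',v)-f_i(u,v)+(x'-u)^Tw_i.$$
Thus $K_\lambda(\cdot,V)$ is $\hat\eta_1$-pseudoconvex at $U$, where $\hat\eta_1(X',U)=(\eta_1(x',u),\,p'-\bar p)$. Moreover, $\hat\eta_1(X,U)+U=(\eta_1(x,u)+u,\,p)\ge0$. The other hypothesis is symmetric. □

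By (i), a tight efficient solution lifts to an efficient solution. We do not assert that the $K_i$ are convex-concave everywhere, or that they inherit the Hessian hypothesis of [15, Theorem 3.3].

**4. Lower bound.** In this section $d=n-1\ge1$, and $|\cdot|$, balls, and distances refer to the maximum norm. We construct a convex function whose gradient graph has few points near any member of a prescribed list of semialgebraic sets. Put
$$\delta_j=2^{-j^2-j},\qquad A_j=\delta_j/\delta_{j+1}=4^{j+1}.\tag{4.1}$$

For positive integers $M$ and $J$, consider polynomial maps $P:R^d\times R^N\to R^d$ of degree at most $M$, with $0\le N\le M$, whose coefficients are integer multiples of $\delta_J^2$ in $[-M,M]$. Let $\mathcal S(M,J)$ consist of the compact sets
$$\{(t,P(t,v)):\ |t|\le3,\ |v|\le1,\ |\partial_vP(t,v)|\le\delta_J\}\subset R^{2d}\tag{4.2}$$
and their images under permutations of the $2d$ coordinates.

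**LEMMA 4.1.** *For fixed $M$ and all large $J$, the family $\mathcal S(M,J)$ has at most $\exp(2^J)$ members. Moreover, for each member $S$ and each $0\le j<J$, the intersection of $S$ with any ball of radius $\delta_j$ can be covered by $JA_j^d$ balls of radius $\delta_{j+1}$.*

**PROOF.** Constants here depend only on $d$ and $M$. The number of members is $\exp(O(J^2))$, which proves the first assertion.

For the second, we may ignore the permutation. The $t$-projection of the given ball is covered by $A_j^d$ balls of radius $\delta_{j+1}$. Restrict $t$ to one of these, rescale it to $[-1,1]^d$, and apply Lemma 2.2 to the set of $(t,v)$ satisfying the inequalities in (4.2). There are $O(1)$ components. Two points of a component are joined by a path along which $t$ travels a distance $O(\delta_{j+1})$ and $v$ a distance $O(1)$.

On this path $\partial_tP=O(1)$ and $|\partial_vP|\le\delta_J\le\delta_{j+1}$. Hence the image of each component has diameter $O(\delta_{j+1})$. In all, $O(A_j^d)$ balls suffice. □

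Choose $M(J)\to\infty$ so slowly that the conclusions of Lemma 4.1 hold for $\mathcal S_J=\mathcal S(M(J),J)$ for all $J\ge J_0$, where $J_0\ge2$.

**LEMMA 4.2.** *There are a convex $\mathcal C^2$ function $g$ on $R^d$ and a compact set $F\subset(1,2)^d$, with $\dim_HF=d$, such that*
$$\Gamma=\{(\xi,\nabla g(\xi)):\xi\in F\}$$
*lies in $[0,3]^{2d}$ and has the following property. For $J\ge J_0$ and $S\in\mathcal S_J$, the points of $\Gamma$ within distance $\delta_J$ of $S$ can be covered by $\exp(O(J\log J))$ balls of radius $\delta_J$. The implied constant depends only on $d$.*

**PROOF.** Start with the cube $[1,2]^d$ at level 0. The children of a cube $Q$ of level $j$ are the cubes of side $\delta_{j+1}$ that tile the cube concentric with $Q$ of side $\delta_j/2$. Let $F$ consist of the points that lie in a cube of every level. Each $\xi\in F$ lies in a unique cube $Q_j(\xi)$ of level $j$, and belongs to its central half.

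Give all cubes of a level equal mass, namely $(2^j\delta_j)^d$. This defines a probability measure on $F$. A ball of radius $\rho\in(\delta_{j+1},\delta_j]$ has mass at most $4^d(2^j\delta_j)^d=\rho^{d-o(1)}$. By the mass distribution principle, $\dim_HF=d$.

Let $\xi_Q$ be the center of $Q$, and let the $\omega_Q$ be independent random vectors, uniform on $[-1,1]^d$. Take a smooth function $\beta$ supported in $(-1/2,1/2)^d$ and equal to 1 on $[-1/4,1/4]^d$. With $\alpha_j=\alpha/(j+1)^2$, put
$$g(\xi)=\tfrac12\xi^T\xi+\sum_{j\ge0}\alpha_j\delta_j\sum_{Q\text{ of level }j}\omega_Q^T(\xi-\xi_Q)\,\beta\Big(\frac{\xi-\xi_Q}{\delta_j}\Big).\tag{4.3}$$
The supports within a level are disjoint, so level $j$ contributes $O(\alpha_j)$ in the $\mathcal C^2$ norm. Fix $\alpha\in(0,1/4]$ so small that $g$ is convex and $\mathcal C^2$ for every outcome. For $\xi\in F$,
$$\nabla g(\xi)=\xi+\sum_j\alpha_j\delta_j\,\omega_{Q_j(\xi)}.$$

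For a cube $Q$ of level $j$ with ancestors $Q_0,\dots,Q_{j-1}$, put
$$\gamma_Q=\Big(\xi_Q,\ \xi_Q+\sum_{l<j}\alpha_l\delta_l\,\omega_{Q_l}\Big).$$
If $Q'$ is a child of $Q$, then $|\gamma_{Q'}-\gamma_Q|\le\delta_j/2$. Summing along a branch gives
$$|(\xi,\nabla g(\xi))-\gamma_{Q_j(\xi)}|\le\delta_j\qquad(\xi\in F).\tag{4.4}$$
The case $j=0$ shows that $\Gamma\subset[0,3]^{2d}$.

Fix $J$ and $S\in\mathcal S_J$. Call a cube $Q$ of level $j$ *near* if $\operatorname{dist}(\gamma_Q,S)\le2\delta_j$, and let $n_j$ be the number of near cubes of level $j$. If a child of $Q$ is near, then a point of $S$ witnessing this lies within $\delta_j/2+2\delta_{j+1}\le\delta_j$ of $\gamma_Q$. In particular, $Q$ is near.

Fix $j<J$ and condition on the random vectors of levels less than $j$. This determines the near cubes $Q$ of level $j$. Their numbers $Y_Q$ of near children are independent, and $0\le Y_Q\le A_j^d$.

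Cover the part of $S$ within $\delta_j$ of $\gamma_Q$ by $JA_j^d$ balls as in Lemma 4.1. For a near child $Q'$, the point $\gamma_{Q'}$ is within $3\delta_{j+1}$ of one of their centers. For a given center, the first $d$ coordinates allow at most $7^d$ children. For each such child, the last $d$ coordinates meet the requirement with probability at most $(3/(\alpha_jA_j))^d$. Therefore
$$\mathbb E\,Y_Q\le L:=J(21J^2/\alpha)^d.$$
Since $\exp t\le1+2t$ on $[0,1]$, the conditional expectation of $\exp(n_{j+1}/A_j^d)$ is at most $\exp(2Ln_j/A_j^d)$. By Markov's inequality, the estimate
$$n_{j+1}\le2Ln_j+2^{J+1}A_j^d\tag{4.5}$$
fails with probability at most $\exp(-2^{J+1})$.

The sum of these probabilities over all $J$, $S$, and $j$ is at most $\sum_JJ\exp(-2^J)<1$. Fix an outcome for which (4.5) always holds. Since $n_0\le1$,
$$n_J\le(J+1)(2L)^J\,2^{J+1}4^{Jd}=\exp(O(J\log J)).$$
By (4.4), a point of $\Gamma$ within $\delta_J$ of $S$ lies within $\delta_J$ of $\gamma_Q$ for a near cube $Q$ of level $J$. □

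We now fix $g$, $F$, and $\Gamma$.

**LEMMA 4.3.** *Let $\sigma\ge2$ be an integer, and let $H$ be a $\mathcal C^\sigma$ map from an open subset of $R^d\times R^N$ to $R^d$. Let $\Phi(t,\zeta)$ be $(t,H(t,\zeta))$ followed by a fixed permutation of coordinates. Suppose that $\Sigma$ has compact closure in the domain, that $\partial_\zeta H=0$ on $\Sigma$, and that $\Phi(\Sigma)\subset\Gamma$. Then $\dim_H\Phi(\Sigma)\le N/\sigma$.*

**PROOF.** For small $\ell>0$, choose $J$ with $\delta_{J+1}<\ell^\sigma\le\delta_J$. Then $\log(1/\ell)$ is of order $J^2$.

Consider a ball $\mathcal B$ of radius $\ell$ centered at $(t_0,\zeta_0)\in\Sigma$. Take the Taylor polynomial of $H$ of degree $\sigma$ at this point, and substitute $\zeta=\zeta_0+\ell v$. The resulting polynomial $P(t,v)$ has coefficients bounded independently of $\mathcal B$. On $\Sigma\cap\mathcal B$ we have $|t|\le3$ and $|v|\le1$. Taylor's theorem gives, on this set and uniformly in $\mathcal B$,
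$$|H-P|=o(\ell^\sigma),\qquad |\partial_vP|=o(\ell^\sigma).$$

Round the coefficients of $P$ to multiples of $\delta_J^2$. For small $\ell$, both quantities remain at most $\delta_J$. Since $M(J)\to\infty$, the set $\Phi(\Sigma\cap\mathcal B)$ lies within $\delta_J$ of a member of $\mathcal S_J$. Apply Lemma 4.2, and cover each resulting ball by $A_J^{2d}$ balls of radius $\delta_{J+1}$. We obtain, uniformly in $\mathcal B$, that
$$\Phi(\Sigma\cap\mathcal B)\ \text{ is covered by }\ell^{-o(1)}\text{ balls of radius }\ell^\sigma.\tag{4.6}$$

Let $\nu(\ell)$ be the least number of balls of radius $\ell$, centered in $\Sigma$, that cover $\Sigma$. Let $\Delta\le d+N$ be the upper box dimension of $\Sigma$. The coordinates of $t$ are among those of $\Phi$, so (4.6) also holds for the $t$-projection of $\Sigma\cap\mathcal B$. Its $\zeta$-projection is covered by $O(\ell^{-(\sigma-1)N})$ balls of radius $\ell^\sigma$. Thus
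$$\nu(\ell^\sigma)\le\nu(\ell)\,\ell^{-(\sigma-1)N-o(1)}.$$
It follows that $\sigma\Delta\le\Delta+(\sigma-1)N$, and hence $\Delta\le N$. By (4.6) again, $\Phi(\Sigma)$ is covered by $\ell^{-N-o(1)}$ balls of radius $\ell^\sigma$. □

**THEOREM 4.4** (stationary points). *Let $r\ge3$, and let $G(\xi,z)$ be a $\mathcal C^r$ function on $R^d\times R^N$. The set of $\xi\in F$ for which some $z$ satisfies*
$$\nabla_zG(\xi,z)=0,\qquad \nabla_\xi G(\xi,z)=\nabla g(\xi)\tag{4.7}$$
*has Hausdorff dimension at most $N/(r-1)$.*

**PROOF.** Put $\Phi=(\xi,\nabla_\xi G)$. For $0\le\rho\le N$, let $Z_\rho$ be the set where $\nabla_zG=0$ and the $N\times(d+N)$ matrix $W=[\,G_{z\xi}\ \ G_{zz}\,]$ has rank $\rho$.

At a point of $Z_\rho$, choose $\rho$ components of $\nabla_zG$ with independent differentials. Locally their zero set is a $\mathcal C^{r-1}$ manifold $\mathcal M$ of dimension $d+N-\rho$ containing $Z_\rho$. At each nearby point of $Z_\rho$, its tangent space is $\ker W$.

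A vector $(\dot\xi,\dot z)\in\ker W$ is annihilated by $D\Phi$ exactly when
$$\dot\xi=0,\qquad G_{\xi z}\dot z=0,\qquad G_{zz}\dot z=0.$$
By symmetry of the Hessian, the last two equations say that $W^T\dot z=0$. Such vectors form a space of dimension $N-\rho$. Consequently, $\Phi|_{\mathcal M}$ has rank exactly $d$ at these points.

Choose $d$ coordinates of $\Phi$ with independent differentials on $\mathcal M$ at the given point, and call them $t$. Complete them to a $\mathcal C^{r-1}$ chart $(t,\zeta)\in R^d\times R^{N-\rho}$. Up to a permutation, $\Phi=(t,H(t,\zeta))$, and the rank condition gives $\partial_\zeta H=0$ on $Z_\rho$.

In a smaller neighborhood, apply Lemma 4.3 with $\sigma=r-1$ to the points of $Z_\rho\cap\Phi^{-1}(\Gamma)$. Countably many such neighborhoods cover all the sets $Z_\rho$. Projecting their images to $\xi$ proves the theorem. □

**THEOREM 4.5** (lower bound). *Let $n\ge2$ and $r\ge2$ be integers. There is a compact convex set $C\subset R^n$ with the following property. For any $k$, $m$, and $\mathcal C^r$ kernels $f_i$, every $\mathcal C^r$ lifting of (VP), (VD) with all $C_i=C$ and all $D_i=\{0\}$ has at least $(r-1)(n-1)$ auxiliary variables. One set $C$ serves for all $r\ge3$. For that set and $\mathcal C^\infty$ kernels $f_i$, there is no $\mathcal C^\infty$ lifting.*

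**PROOF.** Consider a lifting with $N$ auxiliary variables. Fix a weight $\lambda$ and put $y=e$. Let $x>0$ and $w\in C$ satisfy $x^Tw=s(x\mid C)$. Add to the kernels the linear function with coefficient vectors $-\nabla_xf_\lambda(x,y)-w$ and $-\nabla_yf_\lambda(x,y)$. Then $(x,y,\lambda)$ is a common solution, with all $w_i=w$.

At its lift, (3.3) and (3.4) imply complementary slackness in every coordinate. In terms of the unperturbed kernels, there is therefore a point $(p,q)$ such that
$$\nabla_x(K_\lambda-f_\lambda)=w,\tag{4.8}$$
and $K_\lambda$ has zero derivative in each nonzero coordinate of $(p,q)$.

For $r=2$, let $C=\{w\ge0:e^Tw=1\}$ and $x=e$. The left side of (4.8) is a $\mathcal C^1$ function of $(p,q)\in R^N$ whose image contains $C$. Hence $N\ge n-1$.

For $r\ge3$, put
$$w(\xi)=\big(\nabla g(\xi),\ g(\xi)-\xi^T\nabla g(\xi)\big),\qquad C=\operatorname{conv}\{w(\xi):\xi\in[1,2]^d\}.\tag{4.9}$$
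Let $\xi\in F$ and $x=(\xi,1)$. Convexity of $g$ gives $x^Tw(\xi)=g(\xi)=s(x\mid C)$, so (4.8) holds with $w=w(\xi)$.

For each subset $I$ of the auxiliary coordinates, let $G_I$ be $K_\lambda-f_\lambda$ with $x_n=1$, $y=e$, and the auxiliary coordinates outside $I$ set to zero. Every $\xi\in F$ satisfies (4.7) for one of these finitely many functions. Theorem 4.4 now gives
$$n-1=\dim_HF\le N/(r-1).\qquad\square$$

For the pairs in Theorem 4.5, Theorem 3.5 uses a single block of $(r-1)(n-1)+3$ variables. We have not determined the additive constant, nor whether the costs of several different sets must be added.

**5. Special cases.**

(i) Let $r=2$. Every pair of [15] with twice continuously differentiable kernels has a lifting of the Weir–Mond form [13], with at most $n+2$ variables for each $C_i$ and $m+2$ for each $D_i$.

(ii) Let $s(x\mid C)=(x^TBx)^{1/2}$, with $B$ positive semidefinite. In the proof of Lemma 3.4 one may take instead
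$$\kappa_1=\frac{2x^TB^{1/2}v}{1+v^Tv},\qquad v=2q'-e,\quad q'\in R^n.$$
Indeed, $v\mapsto2v/(1+v^Tv)$ maps both $R^n$ and $[-1,1]^n$ onto the Euclidean unit ball. Hence, for $\mathcal C^\infty$ kernels, the square root programs of [2, 10], in the form given in [15, Section 4], have $\mathcal C^\infty$ liftings with $n+1$ or $m+1$ variables per term. By Theorem 4.5, this fails for general support functions.

(iii) Apart from duality, the same arguments give the following result.

**COROLLARY 5.1** (maxima of smooth families). *Let $d\ge1$ and $r\ge3$ be integers. Every Lipschitz convex function on $[1,2]^d$ has the form*
$$\max_{q\in[0,1]^N}G(\xi,q),\qquad G\in\mathcal C^r(R^d\times R^N),\tag{5.1}$$
*with $N=(r-1)d+1$. The convex $\mathcal C^2$ function $g$ of Lemma 4.2 has no such representation with $N<(r-1)d$.*

**PROOF.** A Lipschitz convex function on the cube equals $s((\xi,1)\mid C)$, where $C\subset R^{d+1}$ is the closed convex hull of the coefficient vectors of its supporting affine functions at interior points. This set is compact, and every linear function attains its maximum over $C$ on the boundary. Lemma 3.3 therefore gives (5.1).

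Suppose that $g$ has the form (5.1). Let $\xi\in F$, and let $q$ be a maximizer. The function $g-G(\cdot,q)$ has an interior minimum at $\xi$, so $\nabla_\xi G=\nabla g$ there. Each coordinate of $q$ is 0 or 1, or else $G$ has zero derivative in it. Applying Theorem 4.4 on the affine hull of each face of $[0,1]^N$ gives $d\le N/(r-1)$. □

## REFERENCES

[1] E. M. Bronshtein, *ε-entropy of convex sets and functions*, Siberian Math. J. **17** (1976), 393–398.

[2] S. Chandra, B. D. Craven, and B. Mond, *Generalized concavity and duality with a square root term*, Optimization **16** (1985), 653–662.

[3] G. B. Dantzig, E. Eisenberg, and R. W. Cottle, *Symmetric dual nonlinear programs*, Pacific J. Math. **15** (1965), 809–812.

[4] I. P. Debnath, S. K. Gupta, and I. Ahmad, *A note on strong duality theorem for a multiobjective higher order nondifferentiable symmetric dual programs*, OPSEARCH **53** (2016), 151–156.

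[5] W. S. Dorn, *A symmetric dual theorem for quadratic programs*, J. Oper. Res. Soc. Japan **2** (1960), 93–97.

[6] Z. Husain and I. Ahmad, *Note on Mond–Weir type nondifferentiable second order symmetric duality*, Optim. Lett. **2** (2008), 599–604.

[7] A. Juditsky and A. Nemirovski, *On well-structured convex-concave saddle point problems and variational inequalities with monotone operators*, arXiv:2102.01002.

[8] R. Kaufman, *A singular map of a cube onto a square*, J. Differential Geom. **14** (1979), 593–594.

[9] A. N. Kolmogorov and V. M. Tikhomirov, *ε-entropy and ε-capacity of sets in function spaces*, Uspekhi Mat. Nauk **14** (1959), no. 2, 3–86.

[10] B. Mond, I. Husain, and M. V. Durga Prasad, *Duality for a class of nondifferentiable multi-objective programs*, Utilitas Math. **39** (1991), 3–19.

[11] B. Mond and M. Schechter, *Nondifferentiable symmetric duality*, Bull. Austral. Math. Soc. **53** (1996), 177–188.

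[12] J. Saunderson, *Limitations on the expressive power of convex cones without long chains of faces*, arXiv:1902.06401.

[13] T. Weir and B. Mond, *Symmetric and self duality in multiple objective programming*, Asia-Pacific J. Oper. Res. **5** (1988), 124–133.

[14] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J. **1** (1935), 514–517.

[15] X. Yang, S. Wang, and D. Li, *Symmetric duality for a class of multiobjective programming*, Internat. J. Math. Math. Sci. **24** (2000), 617–625.

[16] Y. Yomdin, *On functions representable as a supremum of a family of smooth functions*, SIAM J. Math. Anal. **14** (1983), 239–246; Part II, **17** (1986), 961–969.

[17] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math., vol. 1834, Springer, Berlin, 2004.
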